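\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Recovering Binary Relations via Local Convex Programs:\\ Disjoint Clusters Are the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a binary matrix from noisy and incomplete observations is a basic problem in collaborative filtering, crowdsourcing and seriation. A common model takes the $n\times n$ matrix to be $f(x_i,y_j)$, where $f$ is a fixed relation and the features $x_i,y_j$ are hidden. For many relations, exhaustive search gets about $n$ entries wrong, while the guarantees for spectral and convex methods stop at about $n^{3/2}$. In this paper, we determine the relations for which a nearly linear error is possible in polynomial time. The answer is given by the star number from active learning. If it is finite, we give a polynomial time algorithm with $n\,\mathrm{polylog}(n)/(p\la^2)$ errors at every sampling rate $p$ and Massart margin $\la$. This is minimax optimal up to logarithms. If it is infinite, the planted clique conjecture rules out $n^{3/2-\eps}$ errors. For matrices with a one dimensional hidden order, we also find the best polynomial time error as a function of the star number. The algorithm alternates between cutting the matrix into nearly constant rectangles and solving a ``low rank $+$ sparse'' program inside each one.
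\end{abstract}

\section{Introduction}

Many data sets are tables of yes/no answers: which student solved which problem, which species was found at which site, which user liked which film. A common model gives row $i$ a hidden feature $x_i$ and column $j$ a hidden feature $y_j$, and takes the clean $n\times n$ table to be $F_{ij}=f(x_i,y_j)$. The classical example is the Guttman scale $f(x,y)=\one[x>y]$ \cite{Guttman}. We see each entry with probability $p$. A seen entry is wrong with an unknown probability of at most $\frac12-\la$, which may differ from entry to entry (Massart noise). The aim is to estimate $F$ with few wrong entries.

Convex optimization is a standard tool here. Building on the decomposition of a matrix into low rank and sparse parts \cite{Candes,Chandra}, Oymak and Hassibi \cite{OH} recovered disjoint clusters of size $\Omega(\sqrt n)$ from a fully observed noisy matrix $Y$ with the program
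\begin{equation}\label{eq:global}
\min_{L,S}~\tau\|L\|_\star+\|S\|_1\qquad\text{subject to}\qquad 0\le L_{ij}\le 1,\quad L+S=Y .
\end{equation}
Jalali et al.\ \cite{Jalali} studied a related program for partially observed graphs. These results concern low rank matrices, whereas a Guttman scale can have full rank. Methods based on matrix norms still apply to it \cite{Chatterjee,Hazan,Shah}, but their guarantees stop at about $n^{3/2}$ errors for constant $p$ and $\la$. In contrast, exhaustive search makes $O(n\log n)$ errors whenever $f$ generates $2^{O(n\log n)}$ matrices. For disjoint clusters, a gap of this kind is believed to be inherent \cite{ChenXu,LuoGao}. This leads to the question we study: \emph{for which relations $f$ can a polynomial time algorithm reach a nearly linear number of errors?}

The positive results that we know of concern a single hidden order, and they restrict the noise. The closest is by Graf, Carpentier and Verzelen \cite{Graf}. They recover level sets at a near optimal rate when the matrix of means is monotone along the hidden row and column orders. Massart noise has no such monotonicity: a stronger student may have a lower expected score. In the related problem of sorting, Braverman and Mossel \cite{BM} treat equal error rates, and Geissmann et al.\ \cite{Geissmann} allow unequal but small ones, provided that every pair can be compared. Mao, Weed and Rigollet \cite{MWR} allow sparse sampling, but their efficient algorithm needs equal error rates. To our knowledge, the question above was open even for the Guttman scale.

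We answer it for every $f$. Say that $f$ has \emph{finite cluster index} if it generates neither arbitrarily large identity matrices nor arbitrarily large complements of them. This is equivalent to finiteness of the star number of Hanneke and Yang \cite{HY}. For every such $f$, we obtain
\[
\frac{n\,\mathrm{polylog}(n)}{p\la^2}
\]
errors in polynomial time. Thus $n\,\mathrm{polylog}(n)/(\eps\la^2)$ observations suffice to get all but an $\eps$ fraction of the entries right. For every other $f$, an algorithm with $n^{3/2-\eps}$ errors would refute the planted clique conjecture. In this sense, disjoint clusters are the only obstruction.

The algorithm rests on two facts about matrices of bounded index. First, a submatrix with $m$ ones has nuclear norm at most about $\sqrt m$. Hence program (\ref{eq:global}) is very accurate on a rectangle where $F$ is nearly constant. Second, from \emph{any} estimate with $D$ errors, we can cut the matrix into rectangles of total perimeter about $n$ on which $F$ is constant except for about $D$ entries in all. This is the main technical step. Together, the two facts turn $D$ errors into about $\sqrt{Dn/(p\la^2)}$ errors. As in the multistage sorting of \cite{MWR}, $\log\log n$ rounds then suffice.

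\section{Basic Definitions and Notations}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2(n+1)\rceil$. Note that $2\le \ell\le n$ and $\ln(2n)\le\ell$. The letter $C$ denotes an absolute constant that may change between lines. We write $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_1$ for the spectral, nuclear and entrywise $\ell_1$ norms. A \emph{line} is a row or a column. For a scalar $c$, the matrix $X-c$ is obtained by subtracting $c$ from every entry.

A \emph{rectangle} is a set $R=A\times B$ with $A,B\subseteq[n]$ nonempty. Its \emph{perimeter} is $\per(R)=|A|+|B|$, and $X_R$ is the submatrix of $X$ on $R$. A \emph{partition} always means a partition into rectangles. For a partition $\PP$ and a binary matrix $X$, the perimeter and the \emph{impurity} are
\[
\per(\PP)=\sum_{R\in\PP}\per(R),\qquad \imp(X,\PP)=\sum_{R\in\PP}\ \min_{c\in\{0,1\}}\|X_R-c\|_1 .
\]
A relation $f:\mathcal X\times\mathcal Y\to\{0,1\}$ \emph{generates} $F$ if $F_{ij}=f(x_i,y_j)$ for some $x_i\in\mathcal X$ and $y_j\in\mathcal Y$. Repeated features are allowed.

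\begin{define}[Cluster Index]
For a binary matrix $G$, let $a(G)$ be the largest $k$ such that the identity matrix $I_k$ is a submatrix of $G$, up to the order of rows and columns. Let $b(G)=a(1-G)$. The cluster index of $G$ is $\ind(G)=a(G)+b(G)$. The cluster index $\ind(f)$ is the supremum of $\ind(G)$ over the matrices generated by $f$.
\end{define}

The index is unchanged by complementation and does not increase on submatrices. A matrix has index $1$ exactly when it is constant.

The \emph{star number} $\mathfrak s$ of the class $\{f(x,\cdot)\}$ is the supremum of the $k$ for which there are $x_0,\dots,x_k$ and $y_1,\dots,y_k$ such that $f(x_i,y_j)\neq f(x_0,y_j)$ exactly when $i=j$ \cite{HY}. Splitting the $y_j$ by the value of $f(x_0,y_j)$ gives an identity matrix and a complemented one, of total order $k$. Conversely, deleting a column of $I_k$ or of $1-I_k$ leaves a star of size $k-1$. Hence
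\begin{equation}\label{eq:star}
\mathfrak s\le\ind(f)\le 2\mathfrak s+2 .
\end{equation}

\begin{define}[Alternating Matrices]
A binary matrix is $q$-alternating if its rows can be ordered so that every column changes value at most $q$ times.
\end{define}

The following examples illustrate both definitions.
\begin{itemize}
\item A Guttman scale has index at most $2$ and is $1$-alternating.
\item Suppose that rows and columns have $k$ hidden types each, and that every pair of types follows its own Guttman scale, with unrelated scores. Two diagonal entries of an identity submatrix cannot share a pair of types, and the same holds for the complement. So the index is at most $2k^2$.
\item Suppose that rows are points and columns are intervals on a line, or arcs on a circle. This covers seriation and one dimensional geometric graphs. The matrix is $2$-alternating, and its index can be large.
\item A \emph{$t$-cluster matrix} is the indicator of at most $t$ rectangles, no two of which share a line. It is $2$-alternating and has index at most $t+2$.
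\item The conjunction of two Guttman scales has infinite index. So does the incidence relation of points and halfplanes.
\end{itemize}

\begin{define}[Observation Model]\label{def:model}
Let $F\in\{0,1\}^{n\times n}$, $0<p\le1$, $0<\la\le\frac12$ and $\kappa\ge0$. Independently for each $(i,j)$, the entry $F_{ij}$ is observed with probability $p$, and an observed entry is flipped with probability $\eta_{ij}\le\frac12-\la$. An adversary who sees $F$ and the outcome may then reveal or restore the true value of any entries. It may also set or erase at most $\kappa$ entries arbitrarily. We denote the final set of observed positions by $\Omega$ and the final values by $Y_{ij}$.
\end{define}

An estimate $\hat F\in\{0,1\}^{n\times n}$ makes $\|\hat F-F\|_1$ \emph{errors}.

\section{Proposed Algorithms}\label{sec:alg}

\subsection{The Refinement Loop}
For a rectangle $R$ and a label $c\in\{0,1\}$, set $\tau_R=12\sqrt{p\ell\per(R)}$. We use the following local version of (\ref{eq:global}), whose variables are matrices on $R$:
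\begin{align}
&\min_{L,S}~\tau_R\|L-c\|_\star+\|S\|_1\label{eq:local}\\
&\text{subject to}\nonumber\\
&\qquad 0\le L_{ij}\le1\quad\text{for all }(i,j)\in R,\nonumber\\
&\qquad L_{ij}+S_{ij}=Y_{ij}\quad\text{for all }(i,j)\in R\cap\Omega.\nonumber
\end{align}
A feasible point with objective within $1$ of the minimum can be found in polynomial time. We call any such point a solution.

The loop calls a randomized \emph{partitioning routine}, which maps a binary matrix to a partition of $[n]\times[n]$. Start from $X=0$, and repeat the following steps $\lceil\log_2\ell\rceil$ times.
\begin{enumerate}
\item Run the routine on $X$ independently $3\ell$ times. Keep the partition $\PP$ with the least $\imp(X,\PP)$.
\item For each $R\in\PP$, let $c_R$ be the majority value of $X_R$. Solve (\ref{eq:local}) with $c=c_R$.
\item Round each solution $L$ at $\frac12$, and assemble the pieces into the new $X$.
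\end{enumerate}
The output $\hat F$ is the final $X$. All rounds use the same observations. We propose two routines.

\subsection{Pivoting Approach}\label{sec:pivot}
This routine takes an upper bound $s$ on the index, with $2\le s\le 2n$. Put $K=(s+2)\ell$. The procedure $\textsc{Split}(A\times B)$ works as follows, with empty products ignored.
\begin{enumerate}
\item Sort $A$ by increasing row sum of $X_{A\times B}$. Leaving aside the first and last $\lfloor|A|/4\rfloor$ rows, choose a \emph{pivot} $u$ uniformly from the others. Let $A^-$ and $A^+$ be the rows of $A$ before and after $u$. Let $B^c=\{j\in B:X_{uj}=c\}$ for $c=0,1$. Output $\{u\}\times B^0$ and $\{u\}\times B^1$.
\item Order $B$ uniformly at random. For $i\in A^-$, let
\[
T_i=\{j\in B:X_{uj}=1,\ X_{ij}=0\},\qquad \omega_i=|\{j\in B:X_{uj}=0,\ X_{ij}=1\}| .
\]
The \emph{witness} of row $i$ is the first element of $T_i$, if there is one. Its \emph{weight} is $\omega_i$. Group the rows that have a witness by their witness, and keep the $K$ groups of largest total weight (all of them, if there are fewer). Put all other rows of $A^-$ into one \emph{remainder} group. Output $A'\times B^0$ for each kept group $A'$ and for the remainder.
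\item Apply step 2 to $A^+$, with the values $0$ and $1$ exchanged. This partitions $A^+\times B^1$.
\item Call $\textsc{Split}(A^-\times B^1)$ and $\textsc{Split}(A^+\times B^0)$.
\end{enumerate}
The routine starts from the single rectangle $[n]\times[n]$ and makes $s-1$ passes. Each pass replaces every current rectangle by the full output of \textsc{Split} on it.

Each pass lowers the index by one, up to a controlled number of entries. An induction on the index also underlies a theorem of Atminas \cite{Atminas}, by which a matrix of bounded index is a bounded grid of Guttman scales. That theorem concerns a matrix without errors, and we do not use it. To tolerate errors, we combine random pivots \cite{ACN} with min-wise hashing \cite{Broder}.

\subsection{Ordering Approach}\label{sec:order}
This routine is meant for $q$-alternating matrices and takes $q\ge1$ as input.

Given a binary matrix with ordered rows, halve the list of rows recursively. This gives a binary tree of intervals of depth at most $\ell$. For an interval $I$ of the tree and $c\in\{0,1\}$, let $B_{I,c}$ consist of the columns that equal $c$ throughout $I$ and are not constant on the parent of $I$. The second condition is dropped at the root. The nonempty sets $I\times B_{I,c}$ partition the matrix into constant rectangles. We call this the \emph{dyadic partition}.

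For each $m\in[n]$, the routine builds one candidate.
\begin{enumerate}
\item Sample a uniformly random set of $m$ rows of $X$. Replace every other row by a nearest sampled row in Hamming distance. Call the resulting matrix $X'$.
\item List the sampled rows in preorder along a minimum spanning tree for the Hamming distance. Place the copies of each sampled row directly after it.
\item Take the dyadic partition of $X'$ in this order.
\end{enumerate}
Among the candidates of perimeter at most $52q\ell n$ and the partition with one rectangle, it returns one with the least impurity for $X$.

Section \ref{sec:main} states the guarantees, and section \ref{sec:conc} lists what remains open. The proofs are in sections \ref{sec:pf1}, \ref{sec:pf2} and \ref{sec:pf3}.

\section{Main Results}\label{sec:main}

Both algorithms run in time polynomial in $n$, with a degree that does not depend on $s$ or $q$. They use $p$, but they do not use $f$, $\la$ or $\kappa$. In the first two theorems, the observations follow Definition \ref{def:model}.

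\begin{thm}[Main Result for Pivoting Approach]\label{thm:pivot}
Let $\ind(F)\le s$. With probability at least $1-2n^{-2}$, the refinement loop with the pivoting routine satisfies
\[
\|\hat F-F\|_1\le (Cs\ell)^{7s}\,\frac{n}{p\la^2}+\frac{32\kappa}{p\la}.
\]
\end{thm}

For alternating matrices, the dependence on the index is linear, and the index need not be known.

\begin{thm}[Main Result for Ordering Approach]\label{thm:order}
Let $F$ be $q$-alternating, with $\ind(F)\le s$. With probability at least $1-2n^{-2}$, the refinement loop with the ordering routine satisfies
\[
\|\hat F-F\|_1\le Cq^2\ell^5\,\min\{s,\la\sqrt{np}\}\,\frac{n}{p\la^2}+\frac{32\kappa}{p\la}.
\]
\end{thm}

In particular, for $\kappa=0$, a Guttman scale is recovered with $O(n\log^5n/(p\la^2))$ errors.

For the converse, recall the \emph{planted clique conjecture}. It says that for each fixed $\delta\in(0,\frac12)$, every randomized polynomial time test has advantage $o(1)$ in distinguishing $G(n,\frac12)$ from $G(n,\frac12)$ with a clique added on $\lfloor n^{1/2-\delta}\rfloor$ random vertices.

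\begin{thm}[Converse]\label{thm:conv}
The following hold even without an adversary.
\begin{enumerate}
\item[(a)] Suppose that $f(x,y)=f(x',y)$ and $f(x,y')\ne f(x',y')$ for some $x,x',y,y'$. Let $\la\le\frac14$ and $\eta_{ij}=\frac12-\la$. Every estimator makes at least $C^{-1}\min\{n/(p\la^2),n^2\}$ errors in expectation on some $F$ generated by $f$.
\item[(b)] Assume the planted clique conjecture. Let $p=1$ and $\eta_{ij}=\frac13$. Fix $\eps\in(0,1)$ and a polynomial time computable integer $t=t(n)$ with $1\le t\le\sqrt n$. For every randomized polynomial time algorithm and all large $n$, there is a $t$-cluster matrix on which the algorithm makes more than $t\,n^{1-\eps}$ errors with probability greater than $\frac12$.
\end{enumerate}
\end{thm}

The hypothesis of (a) fails only when $f(x,y)=g(x)+h(y)\bmod 2$ for some $g$ and $h$. So Theorem \ref{thm:pivot} is minimax optimal up to logarithms for every other relation of finite index. By (b), the factor $\min\{s,\la\sqrt{np}\}$ in Theorem \ref{thm:order} is optimal up to $n^\eps$ for polynomial time algorithms when $q=2$, $p=1$ and $\la=\frac16$. This second limit is computational. There are at most $(n+1)^{2n}$ cluster matrices, so exhaustive search makes $O(n\log n)$ errors, by Hoeffding's inequality and a union bound.

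\begin{cor}[Dichotomy]\label{cor:dich}
Let $f$ be any binary relation, and let $\kappa=0$.
\begin{itemize}
\item If the star number of $f$ is finite, a polynomial time algorithm recovers every matrix generated by $f$ with $n\,\mathrm{polylog}(n)/(p\la^2)$ errors with high probability, for all $p$ and $\la$.
\item If it is infinite and the planted clique conjecture holds, no polynomial time algorithm guarantees $n^{3/2-\eps}$ errors with probability $\frac12$, for any $\eps>0$. This holds already for $p=1$ and $\eta_{ij}=\frac13$.
\end{itemize}
\end{cor}
\begin{proof}
The first claim follows from (\ref{eq:star}) and Theorem \ref{thm:pivot}. In the second case, after complementing if necessary, $f$ generates $I_{t+2}$ for every $t$. It then generates every $t$-cluster matrix: use the first $t$ rows and columns of $I_{t+2}$ for the clusters, row $t+1$ for the remaining rows, and column $t+2$ for the remaining columns. Apply Theorem \ref{thm:conv}(b) with $t=\lfloor\sqrt n\rfloor$ and a smaller $\eps$.
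\end{proof}

\noindent{\bf Remark:} The factor $(Cs\ell)^{7s}$ is $n^{o(1)}$ for all $s=o(\log n/\log\log n)$. This range is nearly the largest possible. A uniformly random binary matrix has index at most $6\ell$, except with probability at most $2n^{6\ell}2^{-9\ell^2}=o(1)$. When its entries are flipped with probability $\frac13$, every estimator makes at least $n^2/3$ errors in expectation.

\section{Future Extensions and Conclusion}\label{sec:conc}

\subsection{Future Extensions}
\subsubsection{Removing the logarithms}
Our upper and lower bounds differ by a power of $\log n$, which in Theorem \ref{thm:pivot} grows with the index. We do not know whether $C_s\,n/(p\la^2)$ errors can be achieved, where $C_s$ depends only on $s$.

\subsubsection{Hardness for sparse observations}
Theorem \ref{thm:conv}(b) treats $p=1$ and constant noise, which is enough for Corollary \ref{cor:dich}. We have not shown that Theorem \ref{thm:order} is tight when $p$ or $\la$ decays polynomially.

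\subsubsection{Arbitrary observation patterns}
Our analysis measures a set of entries by its size, which reflects uniform sampling. It is open whether the star number still decides the question when the observed positions follow an arbitrary distribution.

\subsection{Final Comments}
Under the planted clique conjecture, the best polynomial time error exponent of a relation is either at most $1$ or at least $3/2$. One combinatorial parameter decides which case holds. In the first case, a single algorithm works for all relations, given only a bound on that parameter and the sampling rate.

\section{Proof of Theorem \ref{thm:pivot}}\label{sec:pf1}

We first analyze the loop for a general partitioning routine. That part is reused in section \ref{sec:pf2}.

\subsection{Perturbation Analysis on One Rectangle}
Let $\xi_{ij}$ be $1$, $-1$ or $0$ according to whether the final entry $(i,j)$ is correct, wrong or unobserved. Let $\xi^0_{ij}$ be the same quantity before the adversary acts. The $\xi^0_{ij}$ are independent and $\E\xi^0_{ij}\ge2p\la$. Define
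\[
W_{ij}=(1-2F_{ij})(\xi^0_{ij}-\E\xi^0_{ij}).
\]
These variables are independent and centered, with $|W_{ij}|\le2$ and $\E W_{ij}^2\le p$.

\subsubsection{Bounding the noise}
The rectangles depend on the data, so we need a bound for all rectangles at once. We use two standard results for a matrix $W$ with the properties just listed. Let $m=\per(R)$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} gives
\begin{equation}\label{eq:bern}
\E\|W_R\|\le\sqrt{2pm\ln m}+\tfrac23\ln m .
\end{equation}
Next, let $\mathcal H\subseteq[-1,1]^R$, let $Z=\sup_{H\in\mathcal H}|\langle W_R,H\rangle|$, and let $v=\sup_{H\in\mathcal H}\mathrm{Var}\langle W_R,H\rangle$. Talagrand's inequality, in the form of \cite[Theorem 3]{Massart}, gives for all $z>0$
\begin{equation}\label{eq:tal}
\Prob\big(Z>2\E Z+C\sqrt{vz}+Cz\big)\le e^{-z}.
\end{equation}

\begin{lem}\label{lem:noise}
With probability at least $1-n^{-2}$, every rectangle $R$ with $p\per(R)\ge\ell$ and every $H\in[-1,1]^R$ satisfy
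\[
|\langle W_R,H\rangle|\le\tau_R\|H\|_\star+p\la\|H\|_1+\frac{C\ell\per(R)}{\la}.
\]
\end{lem}
\begin{proof}
Fix $R$, and let $m=\per(R)$. Since $\ln m\le\ell\le pm$, inequality (\ref{eq:bern}) gives $\E\|W_R\|\le3\sqrt{pm\ell}$. For $\mu,\nu\in\{1,2,4,\dots,2^{2\ell}\}$, consider
\[
\mathcal H=\{H\in[-1,1]^R:\|H\|_1\le\mu,\ \|H\|_\star\le\nu\}.
\]
For this set, $\E Z\le3\nu\sqrt{pm\ell}$ and $v\le p\mu$. Take $z=5m\ell$ in (\ref{eq:tal}). Except with probability $(2n)^{-5m}$,
\begin{equation}\label{eq:peel}
Z\le6\nu\sqrt{pm\ell}+C\sqrt{p\mu m\ell}+Cm\ell .
\end{equation}
At most $(2n)^m$ rectangles have perimeter $m$. So (\ref{eq:peel}) holds for all $R,\mu,\nu$, except with probability at most $(2\ell+1)^2\sum_{m\ge2}(2n)^{-4m}\le n^{-2}$.

Every $H\in[-1,1]^R$ has $\|H\|_\star\le\|H\|_1\le2^{2\ell}$. It therefore lies in one of these sets with $\mu\le2\|H\|_1+1$ and $\nu\le2\|H\|_\star+1$. Substitute these bounds in (\ref{eq:peel}), and use $C\sqrt{2p\|H\|_1m\ell}\le p\la\|H\|_1+C^2m\ell/(2\la)$.
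\end{proof}

\subsubsection{Error of the local program}
As in \cite{OH}, the box constraint fixes the sign of every entry of a feasible perturbation. This makes the change in the $\ell_1$ term linear. Let $\kappa_R$ be the number of arbitrary changes that the adversary makes inside $R$.

\begin{lem}\label{lem:local}
On the event of Lemma \ref{lem:noise}, for every $R$ and $c$, any rounded solution of (\ref{eq:local}) differs from $F_R$ in at most
\[
\frac{48}{\la}\sqrt{\frac{\ell\per(R)}{p}}\ \|F_R-c\|_\star+\frac{C\ell\per(R)}{p\la^2}+\frac{4\kappa_R}{p\la}
\]
entries.
\end{lem}
\begin{proof}
If $p\per(R)<\ell$, then $|R|\le\per(R)^2\le\ell\per(R)/p$, and there is nothing to prove. Otherwise, let $H=L-F_R$. The box constraint gives $|H_{ij}|=(1-2F_{ij})H_{ij}\le1$. Therefore
\[
\sum_{R\cap\Omega}\big(|Y_{ij}-L_{ij}|-|Y_{ij}-F_{ij}|\big)=\sum_R\xi_{ij}|H_{ij}|\ge2p\la\|H\|_1+\langle W_R,H\rangle-2\kappa_R .
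\]
Here we used that $\xi_{ij}\ge\xi^0_{ij}$ at all but $\kappa_R$ entries of $R$. Since $F_R$ is a feasible choice of $L$, the left side is at most $\tau_R(\|F_R-c\|_\star-\|L-c\|_\star)+1$. Apply Lemma \ref{lem:noise}, together with $\|H\|_\star\le\|F_R-c\|_\star+\|L-c\|_\star$. This gives
\[
p\la\|H\|_1\le2\tau_R\|F_R-c\|_\star+\frac{C\ell\per(R)}{\la}+2\kappa_R .
\]
Rounding produces at most $2\|H\|_1$ wrong entries.
\end{proof}

\subsection{The Nuclear Norm of a Nearly Constant Rectangle}
Call $F$ \emph{$\gamma$-bounded} if $\|F_R-c\|_\star\le\gamma\sqrt{|R|}$ for all rectangles $R$ and both $c\in\{0,1\}$.

\begin{lem}\label{lem:gamma}
Suppose that every submatrix of $F$ has a partition into constant rectangles in which each row meets at most $Q_1$ rectangles and each column meets at most $Q_2$. Then $F$ is $\sqrt{Q_1Q_2}$-bounded.
\end{lem}
\begin{proof}
Let $\{A_h\times B_h\}$ be the partition of $R=A\times B$. By the triangle and Cauchy--Schwarz inequalities,
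\[
\|F_R-c\|_\star\le\sum_h\sqrt{|A_h||B_h|}\le\sqrt{Q_1|A|\cdot Q_2|B|}.\qedhere
\]
\end{proof}

A bounded index lets us replace the area of $R$ by the number of entries that differ from $c$.

\begin{lem}\label{lem:rank}
If $F$ is $\gamma$-bounded and $\ind(F)\le s$, then $\|F_R-c\|_\star\le\gamma\sqrt{2s\ell\,\|F_R-c\|_1}$ for all $R$ and $c$.
\end{lem}
\begin{proof}
By complementation, assume that $c=0$. For $0\le h<\ell$, let $A_h$ be the rows of $F_R$ whose sum lies in $[2^h,2^{h+1})$. Let $m_h\ge 2^h|A_h|$ be their total sum, and let $B_h$ be the union of their supports.

Choose a minimal subset of $A_h$ whose supports cover $B_h$. By minimality, each chosen row has a one in a column where all other chosen rows vanish. These rows and columns form an identity matrix, so at most $s$ rows are chosen. Hence $|B_h|\le s2^{h+1}$ and $|A_h||B_h|\le2sm_h$. All ones of $F_R$ lie in the sets $A_h\times B_h$. Thus
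\[
\|F_R\|_\star\le\gamma\sum_h\sqrt{2sm_h}\le\gamma\sqrt{2s\ell\,\|F_R\|_1}.\qedhere
\]
\end{proof}

\subsection{Convergence of the Loop}
\begin{lem}\label{lem:loop}
Let $\alpha,\beta,\gamma\ge1$, and let $F$ be $\gamma$-bounded with $\ind(F)\le s$. Suppose that, for every binary $X$, the partitioning routine always satisfies $\per(\PP)\le\alpha n$, and with probability at least $\frac12$ satisfies
\begin{equation}\label{eq:imp}
\imp(X,\PP)\le\beta\,(\|X-F\|_1+\alpha n).
\end{equation}
Then, with probability at least $1-2n^{-2}$,
\[
\|\hat F-F\|_1\le C\alpha\beta\gamma^2\ell^2\min\{s,\la\sqrt{np}\}\,\frac{n}{p\la^2}+\frac{32\kappa}{p\la}.
\]
\end{lem}
\begin{proof}
In each round, the kept partition violates (\ref{eq:imp}) with conditional probability at most $2^{-3\ell}\le n^{-3}$. There are at most $n$ rounds. So, with probability at least $1-2n^{-2}$, it never does, and the event of Lemma \ref{lem:noise} holds. Assume both.

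Consider a round that starts with $D$ errors and ends with $D'$. Summing Lemma \ref{lem:local} over $\PP$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:round}
D'\le\frac{48}{\la}\sqrt{\frac{\alpha n\ell}{p}}\Big(\sum_{R\in\PP}\|F_R-c_R\|_\star^2\Big)^{1/2}+\frac{C\alpha n\ell}{p\la^2}+\frac{4\kappa}{p\la}.
\end{equation}

\emph{The bound with $\la\sqrt{np}$.} The sum in (\ref{eq:round}) is at most $\gamma^2n^2$. This proves the bound when $\la\sqrt{np}\ge1$. Otherwise the claimed bound exceeds $n^2$.

\emph{The bound with $s$.} Put $\Delta=D+\alpha n$ and $\Delta'=D'+\alpha n$. By the choice of $c_R$,
\[
\sum_{R\in\PP}\|F_R-c_R\|_1\le D+\imp(X,\PP)\le2\beta\Delta .
\]
By Lemma \ref{lem:rank}, the sum in (\ref{eq:round}) is at most $4\gamma^2s\ell\beta\Delta$. Hence
\[
\Delta'\le\sqrt{M\Delta}+M,\qquad\text{where}\quad M=C\alpha\beta\gamma^2\ell^2s\,\frac{n}{p\la^2}+\frac{4\kappa}{p\la}\ \ge\ \alpha n .
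\]
Let $\rho=\max\{1,\Delta/(4M)\}$, and define $\rho'$ likewise. Then $\Delta'\le 4M\sqrt\rho$, so $\rho'\le\sqrt\rho$. Initially $\rho\le n+1\le2^\ell$. After $\lceil\log_2\ell\rceil$ rounds we have $\rho\le2$, so there are at most $8M$ errors.
\end{proof}

\subsection{Analysis of the Pivoting Routine}
Fix a binary matrix $X$. For $r\ge1$, let $d_r(R)$ be the Hamming distance from $X_R$ to the nearest binary matrix of index at most $r$. Then $d_s([n]\times[n])\le\|X-F\|_1$ and $\imp(X,\PP)=\sum_{R\in\PP}d_1(R)$.

\subsubsection{Bounding the perimeter}
Sort the recursive calls of \textsc{Split} into \emph{generations} by their depth.

\begin{lem}\label{lem:overlap}
There are at most $3\ell$ generations, and calls in the same generation share no line. The output of $\textsc{Split}(R)$ is a partition of $R$ in which each line meets at most $Q=8s\ell^2$ rectangles.
\end{lem}
\begin{proof}
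A call divides $A\times B$ into the rectangles it outputs and two recursive calls, which share no line. We have $|A^\pm|\le\frac34|A|$, so there are at most $1+\log_{4/3}n\le3\ell$ generations. Steps 1--3 of a call put each line in at most $K+2$ rectangles. Finally, $3\ell(K+2)\le3(s+3)\ell^2\le Q$.
\end{proof}

\subsubsection{One call}
Let $2\le r\le s$. Fix a call on $A\times B$ and a binary matrix $G$ on $A\times B$ with $\ind(G)\le r$. Let $e_i$ be the number of $j\in B$ with $X_{ij}\ne G_{ij}$. Condition on the pivot $u$. For $i\in A^-$, put
\[
T_i^G=\{j\in B:G_{uj}=1,\ G_{ij}=0\}.
\]
Call the first element of $T^G_i$ in the random order, if there is one, the \emph{ideal witness} of $i$. Let $N$ be the number of distinct ideal witnesses. Call $i$ \emph{good} if its witness and its ideal witness are equal or both undefined, and \emph{bad} otherwise.

The next lemma uses backwards analysis \cite{Seidel}.

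\begin{lem}\label{lem:few}
$\Prob(N>K)\le n^{-2}$.
\end{lem}
\begin{proof}
For $J\subseteq B$, call $j\in J$ \emph{private} if $T^G_i\cap J=\{j\}$ for some $i\in A^-$. Every private column has $G_{uj}=1$. Hence the private columns, with one such row for each, form a complemented identity matrix in $G$. So $J$ has at most $r$ private elements.

Let $j_1,j_2,\dots$ be the random order. Let $Z_h$ indicate that $j_h$ is private in $\{j_1,\dots,j_h\}$. Then $N=\sum_hZ_h$. Given $j_{h+1},j_{h+2},\dots$, the variables $Z_{h+1},Z_{h+2},\dots$ are determined, and $j_h$ is uniform on the remaining $h$ columns. So $Z_h=1$ with conditional probability at most $r/h$. It follows that
\[
\E\,2^N\le\prod_{h=1}^{|B|}\Big(1+\frac rh\Big)\le\prod_{h=1}^{n}\Big(1+\frac1h\Big)^r\le(n+1)^s .
\]
Since $2^K\ge(n+1)^{s+2}$, Markov's inequality completes the proof.
\end{proof}

A row with a small set $T_i$ can easily receive the wrong witness. Because the rows were sorted, such a row also has small weight.

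\begin{lem}\label{lem:bad}
For every $i\in A^-$, we have $\omega_i\,\Prob(i\text{ is bad})\le e_i+e_u$.
\end{lem}
\begin{proof}
Row $i$ has no more ones in $B$ than row $u$, so $\omega_i\le|T_i|$. We may thus assume that $T_i\neq\emptyset$. The row is bad exactly when the first element of $T_i\cup T_i^G$ lies in the symmetric difference $T_i\triangle T_i^G$. This has probability
\[
\frac{|T_i\triangle T_i^G|}{|T_i\cup T_i^G|}\le\frac{e_i+e_u}{|T_i|}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:drop}
If $N\le K$, the rectangles $R'$ output in step 2 satisfy
\[
\sum_{R'}d_{r-1}(R')\le2\sum_{i\text{ bad}}\omega_i+\sum_{i\in A^-}(e_i+e_u).
\]
\end{lem}
\begin{proof}
Note that $\omega_i$ is the number of ones of $X$ in $\{i\}\times B^0$.

\emph{The remainder.} At most $K$ groups have a witness that is the ideal witness of some row. A row outside these groups is bad or has weight zero. The routine keeps the $K$ heaviest groups, so the remainder has weight at most $\sum_{i\text{ bad}}\omega_i$. We compare its rectangle with the zero matrix, whose index is $1\le r-1$.

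\emph{A kept group $A'$ with witness $v$.} Define $G'$ on $A'\times B^0$ by
\[
G'_{ij}=\begin{cases}G_{ij}&\text{if $i$ is good and }G_{uj}=0,\\0&\text{otherwise.}\end{cases}
\]
A bad row of $G'$ differs from $X$ in $\omega_i$ entries. A good row differs in at most $e_i+e_u$ entries, because at most $e_u$ columns of $B^0$ have $G_{uj}=1$. It remains to show that $\ind(G')\le r-1$.

This is clear if $A'$ has no good row. Otherwise, $G_{uv}=1$, and $G_{iv}=0$ for all good $i\in A'$. An identity submatrix of $G'$ uses only good rows, and only columns with $G_{uj}=0$. Adding row $u$ and column $v$ gives a larger identity submatrix of $G$. Hence $a(G')\le a(G)-1$.

A complemented identity matrix of order at least $2$ has no zero line. If it occurs in $G'$, it therefore occurs in $G$. Also $b(G)\ge1$, since $G$ has a zero entry. Hence $b(G')\le b(G)$.
\end{proof}

Exchanging $0$ and $1$ gives the same three lemmas for step 3.

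\subsubsection{One pass}
Let $\phi_r(R)=d_r(R)+|R|/n^2$.

\begin{lem}\label{lem:pass}
For $2\le r\le s$, the rectangles $R'$ output by $\textsc{Split}(R)$ satisfy
\[
\E\sum_{R'}\phi_{r-1}(R')\le27\ell\,\phi_r(R).
\]
Moreover, if $d_r(R)=0$, some outcome of the random choices has $d_{r-1}(R')=0$ for all $R'$.
\end{lem}
\begin{proof}
Let $G$ attain $d_r(R)$. Consider a call on $A\times B$, condition on the earlier generations, and use the restriction of $G$ to $A\times B$. Let $e=\sum_{i\in A}e_i$. The rectangles of step 1 are constant in $X$. For steps 2 and 3, use Lemmas \ref{lem:bad} and \ref{lem:drop} when $N\le K$. When $N>K$, use the trivial bound $d_{r-1}(R')\le|R'|$ and Lemma \ref{lem:few}. Given $u$, the expected sum of $d_{r-1}$ over the rectangles of steps 1--3 is then at most
\[
3\sum_{i\in A}(e_i+e_u)+\frac{|A||B|}{n^2}.
\]
The pivot is uniform on at least $|A|/2$ rows, so $|A|\,\E e_u\le2e$. The call therefore contributes at most $9e+|A||B|/n^2$ in expectation.

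Calls in one generation are disjoint, so a generation contributes at most $9d_r(R)+|R|/n^2$. Sum over at most $3\ell$ generations, and add $\sum_{R'}|R'|/n^2=|R|/n^2$. This proves the first claim.

If $d_r(R)=0$, all $e_i$ vanish and no row is bad. By Lemma \ref{lem:few}, every column order can be chosen so that $N\le K$. Lemma \ref{lem:drop} then gives the second claim.
\end{proof}

\subsection{Final Step}
\begin{proof}[{\bf Proof of Theorem \ref{thm:pivot}}]
We check the hypotheses of Lemma \ref{lem:loop}.
\begin{itemize}
\item By Lemma \ref{lem:overlap}, each line meets at most $Q^{s-1}$ rectangles after $s-1$ passes. So we can take $\alpha=2Q^{s-1}$.
\item Apply Lemma \ref{lem:pass} with $r=s,s-1,\dots,2$. This gives $\E\imp(X,\PP)\le(27\ell)^{s-1}(\|X-F\|_1+1)$. By Markov's inequality, we can take $\beta=2(27\ell)^{s-1}$.
\item Apply the second claim of Lemma \ref{lem:pass} in the same way, with $X=F$ and starting from any rectangle. This partitions that rectangle into constant ones, with each line meeting at most $Q^{s-1}$ of them. By Lemma \ref{lem:gamma}, we can take $\gamma=Q^{s-1}$.
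\end{itemize}
With $Q=8s\ell^2$, we get $\alpha\beta\gamma^2\ell^2s=4s\ell^2\,(27\cdot8^3s^3\ell^7)^{s-1}\le(Cs\ell)^{7s}$.
\end{proof}

\section{Proof of Theorem \ref{thm:order}}\label{sec:pf2}

We again check the hypotheses of Lemma \ref{lem:loop}.

\subsection{Dyadic Partitions}
\begin{lem}\label{lem:dyadic}
In a dyadic partition, each row meets at most $3\ell$ rectangles. A column that changes value $h$ times meets at most $h\ell+1$ rectangles.
\end{lem}
\begin{proof}
A row lies in at most $\ell+1$ intervals of the tree, and each interval gives at most two rectangles. A column with $h$ changes is nonconstant on at most $h$ intervals at each of the depths $0,\dots,\ell-1$. These intervals are the internal nodes of a binary tree whose leaves correspond to the rectangles meeting the column.
\end{proof}

A submatrix of a $q$-alternating matrix is $q$-alternating. By Lemmas \ref{lem:gamma} and \ref{lem:dyadic}, $F$ is therefore $\gamma$-bounded with $\gamma^2=6q\ell^2$.

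\subsection{Analysis of the Ordering Routine}
The routine trades the cost of replacing rows against the length of a path through the sampled rows. Random sampling was used for such a tradeoff in network design by Gupta, Kumar and Roughgarden \cite{GKR}.

\begin{lem}\label{lem:order}
Let $F$ be $q$-alternating and $D=\|X-F\|_1$. With probability at least $\frac12$, the ordering routine returns $\PP$ with $\imp(X,\PP)\le16(D+qn)$.
\end{lem}
\begin{proof}
Place the rows around a circle in an order for which $F$ is $q$-alternating. The Hamming distances between consecutive rows of $F$ sum to at most $qn+n\le2qn$. Let $e_i$ be the distance between the $i$th rows of $X$ and $F$. We examine the candidate with
\[
m=\Big\lceil\frac{qn^2}{D+qn}\Big\rceil\in[n].
\]

\emph{Cost of replacing rows.} Let $i^+$ be the first sampled row at or after $i$ on the circle. Write $F_i$ for the $i$th row of $F$. Then
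\[
\|X-X'\|_1\le\sum_i\big(e_i+\|F_i-F_{i^+}\|_1+e_{i^+}\big).
\]
By rotation invariance, each row equals $i^+$ for one value of $i$ on average. So $\E\sum_ie_{i^+}=D$. The number of arcs from $i$ to $i^+$ that use a given edge of the circle is the length of the run of unsampled rows just before that edge. Its mean is $(n-m)/(m+1)\le n/m$. Hence
\[
\E\|X-X'\|_1\le2D+\frac{2qn^2}{m}\le4(D+qn).
\]

\emph{Length of the path.} Visit the sampled rows of $X$ in circular order. This tour has length at most $2qn+2\sum_{i\text{ sampled}}e_i$. Its mean length is at most $2qn+2Dm/n\le6qn$, where we used $D\le n^2$.

By Markov's inequality, with probability at least $\frac12$, we have $\|X-X'\|_1\le16(D+qn)$ and the tour has length at most $24qn$. The preorder path is at most twice as long as the minimum spanning tree, so its length is at most $48qn$. This length is the total number of changes in the columns of $X'$. By Lemma \ref{lem:dyadic}, the candidate has perimeter at most $3\ell n+48q\ell n+n\le52q\ell n$, so it is eligible. Since $X'$ is constant on its rectangles, its impurity for $X$ is at most $\|X-X'\|_1$.
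\end{proof}

\subsection{Final Step}
\begin{proof}[{\bf Proof of Theorem \ref{thm:order}}]
Apply Lemma \ref{lem:loop} with $\alpha=52q\ell$, $\beta=16$ and $\gamma^2=6q\ell^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{sec:pf3}

\begin{proof}[{\bf Proof of part (a)}]
Let $w=\min\{n,\lfloor1/(p\la^2)\rfloor\}$. Give the first $w$ columns the feature $y'$ and the others the feature $y$. Give each row the feature $x$ or $x'$, independently and uniformly. Estimating one of the first $w$ entries of a row amounts to guessing the feature of that row, and the other rows carry no information about it. The two possible laws of the observed row have Kullback--Leibler divergence
\[
wp\cdot2\la\ln\frac{1+2\la}{1-2\la}\le16wp\la^2\le16 .
\]
A test between two equally likely laws with divergence $d$ errs with probability at least $\frac14e^{-d}$ \cite[Lemma 2.6]{Tsybakov}. So the expected number of errors is at least $\frac14e^{-16}nw$.
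\end{proof}

\begin{proof}[{\bf Proof of part (b)}]
Suppose that, for infinitely many $n$, an algorithm makes at most $tn^{1-\eps}$ errors with probability at least $\frac12$ on every $t$-cluster matrix. Let $k=\lfloor n^{1/2-\eps/3}\rfloor$. We build a test for a planted clique of size $k$ in a graph on $n$ vertices. The idea is to hide the clique among $t-1$ clusters of our own.

\emph{The matrix.} Fix disjoint vertex sets $V_1,V_2$, each of size $\lfloor n/2\rfloor$. Fill a corner of an $n\times n$ matrix $Y$ with the adjacency matrix between $V_1$ and $V_2$, keeping each one with probability $\frac23$. Among the remaining rows and columns, place $t-1$ blocks that share no line. Draw their dimensions as independent copies of $(|\mathcal K\cap V_1|,|\mathcal K\cap V_2|)$, where $\mathcal K$ is a random set of $k$ vertices. There is room, because $tk=o(n)$. Fill these blocks with independent Bernoulli$(\frac23)$ entries. Fill everything else outside the corner with independent Bernoulli$(\frac13)$ entries. Permute the rows and the columns uniformly at random, and run the algorithm to get $\hat F$.

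\emph{The test.} For each row $i$, let $U_i$ be the set of vertices of $V_2$ whose column has a one in row $i$ of $\hat F$. Accept if, for some $i$, we have $|U_i|\ge k/4$ and at least $k/4$ vertices of $V_1$ each have at least $\frac34|U_i|$ neighbors in $U_i$.

\emph{Without a clique.} Acceptance requires subsets of $V_1$ and $V_2$, of sizes $g,h\ge k/4$, with edge density at least $\frac34$ between them. By Hoeffding's inequality, this has probability at most $\sum_{g,h\ge k/4}n^{g+h}e^{-gh/8}$. This is $o(1)$, since $gh\ge(g+h)k/8$ and $k/\ln n\to\infty$.

\emph{With a clique.} The clique forms a block $A_1\times B_1$. Let $A_2\times B_2,\dots,A_t\times B_t$ be our blocks, and let $F$ be the indicator of all $t$ blocks, after the permutations. Given the blocks, $Y$ is exactly $F$ with each entry flipped independently with probability $\frac13$.

The blocks have i.i.d.\ dimensions and uniformly random disjoint positions, so they are exchangeable. The conditional law of $\hat F$ depends on them only through $F$. Let $\mathcal E$ be the event that $\|\hat F-F\|_1\le tn^{1-\eps}$, and let $e(A_1)$ be the number of errors in the rows of $A_1$. By exchangeability,
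\[
\E\big[e(A_1)\one_{\mathcal E}\big]\le n^{1-\eps}=o(k^2).
\]
So, with probability at least $\frac12-o(1)$, we have $e(A_1)\le k^2/90$ and $|A_1|,|B_1|\ge k/3$. Then some row $i\in A_1$ has at most $k/30\le|B_1|/10$ errors. For this row, $|U_i|\ge0.3k$, and at least nine tenths of $U_i$ lies in the clique. The clique has at least $k/3$ vertices in $V_1$, so the test accepts.

The test thus has advantage at least $\frac12-o(1)$ for infinitely many $n$, contradicting the conjecture.
\end{proof}

\end{document}
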